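# On posterior independence of the missing mass and a sharp characterization of the two parameter Poisson–Dirichlet process

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a sample, a species sampling prior splits into the weights of the observed atoms and a normalized random measure on the unseen atoms. Within the class $\mathcal Q$ of Favaro, Lomeli and Teh, these two parts are independent only for the two parameter Poisson–Dirichlet process. We consider all discrete species sampling priors with infinitely many atoms, and we require only that the missing mass be independent of the measure on the unseen atoms, for a single vector of frequencies. We characterize these priors and their posteriors in terms of Lévy measures solving one differential equation. The two parameter Poisson–Dirichlet process is the only such prior if the sample size is at most nine, or if the frequencies satisfy a secant inequality. The bound nine is sharp: for every larger size there is a sample for which a normalized random measure with a log-periodic Lévy density has the same property. The secant inequality is sharp for samples whose frequencies take two values.

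**Keywords** Bayesian nonparametrics · Cox process · Missing mass · Neutrality · Poisson–Kingman model · Secant condition · Two parameter Poisson–Dirichlet process

## 1 Introduction

Discrete random probability measures (RPMs) serve in Bayesian nonparametrics as mixing measures, following Lo (1984), and as priors on the composition of a population of species. Let $P=\sum_{i\ge1}P_i\delta_{\tilde X_i}$, where the random weights add up to one, and the atoms are independent of the weights and i.i.d. from a nonatomic distribution $P_0$. We call $P$ an *infinite species sampling prior* if infinitely many weights are positive a.s. Suppose that a sample of size $n$ from $P$ displays $k$ distinct values $X_1^*,\dots,X_k^*$ with frequencies $\mathbf n=(n_1,\dots,n_k)$. We can then write

$$P=\sum_{j=1}^kW_j\delta_{X_j^*}+R\,Q, \tag{1}$$

where $R=1-\sum_jW_j$ is the missing mass and $Q$ is an RPM on the unseen atoms. The tractability of the posterior depends on how $Q$ is coupled with $\mathbf W=(W_1,\dots,W_k)$.

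For the two parameter Poisson–Dirichlet (PD) process, $\mathbf W$ and $Q$ are independent (Pitman 1996a, Corollary 20). James et al. (2009) described the posterior of normalized completely random measures (CRMs) by means of a latent variable. Favaro et al. (2015) did so for the class $\mathcal Q$ of mixtures of normalized generalized Gamma processes. Their Proposition 7 states that, in this class, $\mathbf W$ and $Q$ are independent only for the two parameter PD process. Later, Lomeli et al. (2017) obtained a marginal sampler for all $\sigma$-stable Poisson–Kingman ($\sigma$-PK) models, and James (2023) obtained the posterior of these models.

Characterizations among general priors go back to Pitman (1996b). The closest to our work is Corollary 5 of Gnedin et al. (2010). It shows that, up to finite or degenerate cases, independence of $R$ and $Q$ after one observation characterizes the two parameter PD process. This settles the case $k=1$. See Last (2020) and Gil-Leyva et al. (2026) for related characterizations.

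In this paper we strengthen the characterization of Favaro et al. (2015) in two ways. The class $\mathcal Q$ is replaced by all infinite species sampling priors, with no regularity assumption. The vector $\mathbf W$ is replaced by the scalar $R$. For $k\ge2$ the second change is substantial, because the hypothesis no longer constrains the individual weights directly. For each $\mathbf n$ we obtain a necessary and sufficient condition for the independence of $R$ and $Q$, together with the posterior (Theorem 4). We show that this independence forces the two parameter PD process when $n\le9$, and for any $n$ under an explicit inequality on the frequencies (Theorem 5). For every $n\ge10$ there is a sample for which it does not (Theorem 7). To our knowledge, neither the classification nor these exceptional priors have appeared before.

Several ingredients are borrowed. The form of Theorem 4 is modelled on Proposition 21 of Pitman and Yor (1997); see also James and Orbanz (2017). Its proof uses a neutrality argument of the kind found in Fabius (1973), and extends the idea of recognizing Poisson and Cox processes from their Campbell measures (Mecke 1967; Kallenberg 1978). Secant inequalities come from the theory of cyclic feedback systems (Tyson and Othmer 1978; Arcak and Sontag 2006), and the use of angles in a Hilbert space to prove them is due to Sontag (2006). The exceptional priors arise from a Hopf bifurcation, treated in the manner of Crandall and Rabinowitz (1977).

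Section 2 fixes the notation. Section 3 presents the posterior analysis, the characterizations and the exceptional priors. Proofs are given in the Appendix.

## 2 Preliminaries

A configuration $\xi$ is an infinite multiset of positive numbers with finite sum $T=T(\xi)$. For $\mathbf x\in(0,\infty)^k$ we write $\mathbf x^{\mathbf n}=\prod_jx_j^{n_j}$ and $|\mathbf x|=\sum_jx_j$. The reduced Campbell measure of order $k$ of a measure $m$ on configurations is

$$C_km(F)=\int\sum_{\mathbf x\subset\xi}F(\mathbf x,\xi\setminus\mathbf x)\,m(d\xi).$$

The sum runs over ordered $k$-tuples of different points of $\xi$, repeated values being counted with multiplicity. The measure $C_km$ is symmetric in the coordinates of $\mathbf x$, and it can be computed by removing the points successively in any order.

Let $\mathrm{Poi}(\rho)$ be the law of the Poisson process on $(0,\infty)$ with locally finite intensity $\rho$. We use three standard facts (Last and Penrose 2017, Chaps. 4 and 13):

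- the Mecke formula $C_k\mathrm{Poi}(\rho)=\rho^{\otimes k}\otimes\mathrm{Poi}(\rho)$;
- a point process whose factorial moment measures are $\rho^{\otimes l}$, $l\ge1$, has law $\mathrm{Poi}(\rho)$;
- if $M$ is a finite measure, then $\int\mathrm{Poi}(\rho)M(d\rho)$ determines $M$.

We put

$$\kappa_l(z)=\int_0^\infty x^le^{-zx}\rho(dx),\qquad \bar\rho(dx)=e^{-x}\rho(dx),\qquad \rho_\sigma(dx)=x^{-1-\sigma}dx .$$

If $\kappa_1$ is finite on $(0,\infty)$, exponential tilting gives

$$e^{-(z-z')T}\,\mathrm{Poi}(e^{-z'x}\rho)=\exp\Big\{-\int_{z'}^z\kappa_1(v)dv\Big\}\mathrm{Poi}(e^{-zx}\rho),\qquad z,z'>0. \tag{2}$$

The value $z'=0$ is also allowed when $\rho$ is a Lévy measure, that is, when $\int\min(1,x)\rho(dx)<\infty$.

### 2.1 Species sampling priors

We identify $P$ with the law $\nu$ of its configuration of weights. Given the sample, the atoms of $Q$ are i.i.d. from $P_0$ and independent of all the weights, so we also identify $Q$ with its weights. By Bayes' rule, the posterior law of $(\mathbf W,RQ)$ is $\mathbf x^{\mathbf n}C_k\nu/Z_{\mathbf n}$. Here $Z_{\mathbf n}>0$ is the value at $\mathbf n$ of the exchangeable partition probability function.

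For real $\theta$, let $m_\theta$ be the image of $e^{-t}t^{\theta-1}dt\,\nu(d\xi)$ under $(t,\xi)\mapsto t\xi$. If $n+\theta>0$, then

$$\mathbf x^{\mathbf n}C_km_\theta=\Gamma(n+\theta)Z_{\mathbf n}\times\mathrm{Law}(G\mathbf W,\,GRQ), \tag{3}$$

where $(\mathbf W,R,Q)$ has its posterior law and $G$ is an independent Gamma$(n+\theta,1)$ variable.

### 2.2 Poisson–Kingman models

Let $\rho$ be an infinite Lévy measure such that $T^{-\theta}\mathrm{Poi}(\rho)$ is finite. We denote by $\nu_{\rho,\theta}$ the law of $\xi/T$ under the normalization of this measure. It is a Poisson–Kingman model (Pitman 2003), and for $\theta=0$ it is a normalized CRM.

**Example 1** For $\sigma\in(0,1)$ and $\theta>-\sigma$, the two parameter PD process is $\nu_{c\rho_\sigma,\theta}$, for any $c>0$. For $\sigma=0$ and $\theta>0$ it is the Dirichlet process, for which $m_\theta=\Gamma(\theta)\mathrm{Poi}(\theta\bar\rho_0)$.

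**Example 2** For $\sigma\in(0,1)$, a $\sigma$-PK model is the law of $\xi/T$ under a probability measure $h(T)\mathrm{Poi}(\rho_\sigma)$. The class $\mathcal Q$ corresponds to completely monotone $h$.

## 3 Neutral priors

We adapt the term neutrality from Connor and Mosimann (1969).

**Definition 3** A prior is *$\mathbf n$-neutral* if $R$ and $Q$ in (1) are independent given a sample with frequencies $\mathbf n$.

Some condition on the support is needed for this property to be informative. If $P$ has exactly $k+1$ atoms, then $Q$ is a point mass and neutrality holds trivially.

### 3.1 Posterior analysis

For $\sigma\in[0,1)$, let $\mathcal R(\mathbf n,\sigma)$ be the set of measures $\rho$ on $(0,\infty)$ such that

$$\prod_{j=1}^k\kappa_{n_j}(z)=\Lambda(\rho)\,z^{-(n-k\sigma)},\qquad z>0, \tag{4}$$

for some constant $\Lambda(\rho)\in(0,\infty)$. Since $\kappa_{l+1}=-\kappa_l'$, this is a differential equation. The set $\mathcal R(\mathbf n,\sigma)$ is invariant under dilations, and it contains the positive multiples of $\rho_\sigma$.

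**Theorem 4** *Let $P$ be an infinite species sampling prior and let $\mathbf n$ be any vector of frequencies. Then $P$ is $\mathbf n$-neutral if and only if there are $\sigma\in[0,1)$, $\theta>-k\sigma$ and a measure $M$ on $\mathcal R(\mathbf n,\sigma)$ such that*

$$m_\theta=\int\mathrm{Poi}(\bar\rho)\,M(d\rho). \tag{5}$$

*In that case the following statements hold.*

(i) *The triple $(\sigma,\theta,M)$ is unique, and the posterior law of $R$ is* Beta$(\theta+k\sigma,\,n-k\sigma)$.

(ii) *Let $\rho$ be random, with law proportional to $\Lambda(\rho)M(d\rho)$. The posterior of $P$ is the law of the normalization of $\sum_jJ_j\delta_{X_j^*}+\mu$. Given $\rho$, the $J_j$'s and $\mu$ are independent, $J_j$ has law proportional to $x^{n_j}\bar\rho(dx)$, and $\mu$ is a CRM with Lévy intensity $\bar\rho\otimes P_0$.*

(iii) *$P$ is a two parameter PD process if and only if $M$ is concentrated on the multiples of $\rho_\sigma$.*

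*For $\sigma>0$, the priors satisfying* (5) *are exactly the mixtures of the models $\nu_{\rho,\theta}$ over $\rho\in\mathcal R(\mathbf n,\sigma)$, with a fixed $\theta>-\sigma$.*

### 3.2 Characterizations of the two parameter PD process

Let $D=\max_jn_j$, let $q$ be the number of indices $j$ with $n_j=D$, and put $d_j=D-n_j$.

**Theorem 5** *Suppose that $n\le9$, or that*

$$\sum_{j:\,d_j\ge3}\cos^{d_j}(\pi/d_j)\le q. \tag{6}$$

*Then an infinite species sampling prior is $\mathbf n$-neutral if and only if it is a two parameter PD process.*

Condition (6) holds if $k\le2$, and more generally if at least half of the frequencies equal $D$. It also holds if no two frequencies differ by more than two. For the remaining samples, any one of three additional hypotheses suffices.

**Corollary 6** *Let $P$ be an infinite species sampling prior and let $\mathbf n$ be arbitrary. Each of the following conditions implies that $P$ is a two parameter PD process:*

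(a) *$\mathbf W$ and $Q$ are independent given a sample with frequencies $\mathbf n$;*

(b) *$P$ is an $\mathbf n$-neutral $\sigma$-PK model;*

(c) *$P$ is $\mathbf n$-neutral and $\mathbf n'$-neutral, for some $\mathbf n'$ obtained from $\mathbf n$ by adding one observation.*

Both (a) and (b) contain the characterization in Proposition 7 of Favaro et al. (2015).

### 3.3 Log-periodic priors

The restrictions in Theorem 5 cannot be removed.

**Theorem 7** (i) *Let $n\ge10$ and $\mathbf n=(6,1,\dots,1)$. There are $\sigma\in(0,1)$ and a positive, nonconstant, periodic function $u$ such that the normalized CRM with Lévy density $x^{-1-\sigma}u(\log x)$ is $\mathbf n$-neutral. It is not a two parameter PD process.*

(ii) *Let $d\ge3$ and $p,q\ge1$ be integers with $p\cos^d(\pi/d)>q$. Then there is $r\ge1$ with the following property. If $\mathbf n$ consists of $q$ frequencies $r+d$ and $p$ frequencies $r$, then some $\mathbf n$-neutral infinite species sampling prior is not a two parameter PD process.*

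Thus, for given $d\ge3$, $p$ and $q$, neutrality characterizes the two parameter PD process for every $r$ if and only if (6) holds.

**Example 8** Since $\cos^8(\pi/8)>1/2$, the characterization fails for some sample $(r+8,r,r)$. Taking $d=3$, $p=9$ and $q=1$, it also fails for some sample whose frequencies differ by three. Hence the sufficient conditions "$k\le2$" and "differences at most two" are both optimal.

For an individual $\mathbf n$ covered by neither Theorem 5 nor Theorem 7, Theorem 4 reduces the question to Eq. (4). We do not decide every such case.

## Appendix

Throughout, $S=1-R$, $a=n-k\sigma$, and $\gamma_a$ is the Gamma$(a,1)$ law. The symbol $(x)_i$ denotes the rising factorial, and $C$ denotes finite constants.

### A.1 Two lemmas

**Lemma 9** *Let $\rho\in\mathcal R(\mathbf n,\sigma)$. For $1\le l\le D$, the function $\eta_l(z)=z^{l-\sigma}\kappa_l(z)$ is bounded above and below by positive constants. The functions $f_l(z)=z\kappa_{l+1}(z)/\kappa_l(z)$ satisfy $0<f_1\le\dots\le f_D\le a$ and $\sum_jf_{n_j}=a$.*

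*Proof* Logarithmic differentiation of (4) gives $\sum_jf_{n_j}=a$, so $f_D\le a$. By the Cauchy–Schwarz inequality, $f_l\le f_{l+1}$ whenever $\kappa_l$ is finite on $(0,\infty)$. Hence $\eta_D\le a^{d_j}\eta_{n_j}$ for each $j$. Since $\prod_j\eta_{n_j}=\Lambda(\rho)$, the function $\eta_D$ is bounded above. The identity $\kappa_l(z)=\int_z^\infty\kappa_{l+1}$ reads

$$\eta_l(z)=\int_0^\infty e^{-(l-\sigma)s}\eta_{l+1}(ze^s)\,ds. \tag{7}$$

It follows that $\eta_1,\dots,\eta_D$ are all bounded above. The product formula then bounds $\eta_D$ below, and (7) does the same for the other $\eta_l$. ∎

**Lemma 10** *Let $P$ be an $\mathbf n$-neutral infinite species sampling prior. Then $S$ has posterior law* Beta$(a,b)$, *where $b>0$ and $a=n-k\sigma$ for some $\sigma\in[0,1)$. Moreover, the functions*

$$N_\epsilon(\xi)=\epsilon^{-a}\sum_{\mathbf x\subset\xi}\mathbf x^{\mathbf n}\,1\{|\mathbf x|\le\epsilon\},\qquad\epsilon>0,$$

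*form a bounded set in $L^2(\nu)$.*

*Proof* Let $\nu'$ be the posterior law of $Q$. Under the normalization of $\mathbf x^{\mathbf n}\mathbf y^{\mathbf n}C_{2k}\nu$, put $S_1=|\mathbf x|$, $S_2=|\mathbf y|$ and $S_0=1-S_1-S_2$, and let $Q_2$ be the normalized remainder. The joint law is symmetric in $S_1$ and $S_2$. Remove $\mathbf x$ first, and put $U_2=S_2/(1-S_1)$. Neutrality shows that:

- $S_1$ has the law of $S$ reweighted by $(1-s)^n$;
- $S_1$ is independent of $(U_2,Q_2)$;
- $(U_2,Q_2)$ is distributed as $(S,Q)$ would be under the prior $\nu'$.

*The Beta law.* Let $\mu(i,j,l)=\mathbb E[S_1^iS_2^jS_0^l]$ and $N=i+j+l$. Then

$$\mu(i,j,l)=\mathbb E[S_1^i(1-S_1)^{N-i}]\,\mathbb E[U_2^j(1-U_2)^l].$$

So raising $i$ by one multiplies $\mu$ by a factor of the form $\varphi(i,N)$. By symmetry, raising $j$ multiplies it by $\varphi(j,N)$. Raising $l$ therefore multiplies it by $1-\varphi(i,N)-\varphi(j,N)$.

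Start from $(i,0,N-i)$. Raising the first two indices in either order gives $\varphi(i,N)\varphi(0,N+1)=\varphi(0,N)\varphi(i,N+1)$. Thus $\varphi(i,N)=u_i/v_N$ with $u_0=1$. Raising the first and third indices in either order gives $v_{N+1}-v_N=u_{i+1}-u_i$ for all $i\le N$. Hence $u_i=1+i\delta$ and $v_N=v_0+N\delta$, and positivity gives $\delta\ge0$.

If $\delta=0$, then $S_1$ is constant. This is impossible, since $P$ has arbitrarily small atoms. So $\varphi(i,N)=(a+i)/(A+N)$ with $a=1/\delta$ and $A=v_0/\delta$. Consequently $(S_1,S_2,S_0)$ is Dirichlet$(a,a,A-2a)$. Undoing the reweighting, $S$ is Beta$(a,b)$ with $b=A-a-n$, and $b>0$ because the law of $S$ is finite. Also, $U_2$ is Beta$(a,b+n-a)$.

*The bound $a\le n$.* For bounded $\Phi$, the variable $\mathbb E[\Phi(Q_2)\mid S_1,S_2]$ is a function of $U_2$. By symmetry it is also a function of $U_1=S_1/(1-S_2)$. The pair $(U_1,U_2)$ has a positive density on $(0,1)^2$, so this conditional expectation is constant. Thus $\nu'$ is again $\mathbf n$-neutral, with $b$ replaced by $b+n-a$. Iterating gives $b+i(n-a)>0$ for all $i\ge0$. Therefore $\sigma=(n-a)/k\ge0$.

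*The $L^2$ bound.* Let $A_\epsilon=\sum_iP_i1\{P_i\le\epsilon\}$. Then $N_\epsilon\le(\epsilon^{\sigma-1}A_\epsilon)^k$. As $\epsilon\to0$, $\mathbb EA_\epsilon^k$ tends to zero, whereas $\mathbb EN_\epsilon=Z_{\mathbf n}\epsilon^{-a}\Pr[S\le\epsilon]$ has a positive limit. Hence $\sigma<1$.

For $\delta\le1$, let $K_\delta$ be the number of weights in $(\delta/2,\delta]$. The Dirichlet law above gives

$$(\delta/2)^{2n}\,\mathbb E[K_\delta(K_\delta-1)\cdots(K_\delta-2k+1)]\le C\Pr[S_1\le k\delta,\,S_2\le k\delta]\le C\delta^{2a}.$$

Since $\sigma\ge0$, this yields $\|K_\delta\|_{2k}\le C\delta^{-\sigma}$. For $\epsilon\le1$ we obtain

$$\|A_\epsilon\|_{2k}\le\sum_{i\ge0}2^{-i}\epsilon\,\|K_{2^{-i}\epsilon}\|_{2k}\le C\epsilon^{1-\sigma},$$

and so $\|N_\epsilon\|_2\le C$. For $\epsilon>1$ we have $N_\epsilon\le1$. ∎

### A.2 Proof of Theorem 4

*Sufficiency, (i) and (ii).* Assume (5). By (3) and the Mecke formula, the law of $(G\mathbf W,GRQ)$ is proportional to

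$$\int\Big[\bigotimes_j\frac{x^{n_j}\bar\rho(dx)}{\kappa_{n_j}(1)}\Big]\otimes\mathrm{Poi}(\bar\rho)\ \Lambda(\rho)M(d\rho).$$

This is (ii). By (4), the conditional Laplace transform of $\sum_jJ_j$ is $(1+z)^{-a}$, whatever $\rho$ is. So $GS$ has law $\gamma_a$ and is independent of $Q$. As $G$ is independent of $(S,Q)$, we get

$$(n+\theta)_i\,\mathbb E[S^i\Phi(Q)]=(a)_i\,\mathbb E\Phi(Q)$$

for all $i\ge0$ and bounded $\Phi$. Hence $S$ is Beta$(a,\theta+k\sigma)$ and independent of $Q$. This law determines $\sigma$ and $\theta$.

The measure $M$ in (5) is unique even if it is not required to live on $\mathcal R(\mathbf n,\sigma)$. Indeed, take an integer $l>\max(0,-\theta)$. The $\xi$-marginal of $x^lC_1m_\theta$ is the finite measure $\int\mathrm{Poi}(\bar\rho)\kappa_l(1)M(d\rho)$, and this determines $M$.

*Necessity.* Let $P$ be $\mathbf n$-neutral. Take $\sigma$ and $b$ from Lemma 10, and put $\theta=b-k\sigma$, so that $n+\theta=a+b$. Let $m=m_\theta/(\Gamma(n+\theta)Z_{\mathbf n})$, and let $m'$ be the law of $GRQ$. The variables $GS$, $GR$ and $Q$ are independent, and $GS$ has law $\gamma_a$. So (3) gives, for $g,\Phi\ge0$,

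$$\int\sum_{\mathbf x\subset\xi}\mathbf x^{\mathbf n}g(|\mathbf x|)\,\Phi(\xi\setminus\mathbf x)\,m(d\xi)=\gamma_a(g)\,m'(\Phi). \tag{8}$$

*Step 1: $m'=Lm$, where $L$ is unchanged by the removal of finitely many points.* We have $N_\epsilon(t\xi)=t^{k\sigma}N_{\epsilon/t}(\xi)$ and $\theta+2k\sigma>0$. By Lemma 10, the $N_\epsilon$ are therefore bounded in $L^2(m)$. Choose $\epsilon_i\downarrow0$ along which they converge weakly. By Mazur's lemma, there are finite convex combinations $\tilde N_i$ of $\{N_{\epsilon_j}:j\ge i\}$ that converge in $L^2(m)$ and $m$-a.e.

Define $L=\Gamma(a+1)\limsup_i\tilde N_i$ on all configurations. Removing a point $x$ does not change $N_\epsilon$ for $\epsilon<x$. Hence it does not change $L$.

Let $\Phi\ge0$ be bounded, depend only on the points larger than some $\delta>0$, and vanish when there are no such points. Then $\Phi\in L^2(m)$, because $m(T>\delta)<\infty$. For $\epsilon\le\delta$, Eq. (8) gives

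$$m(N_\epsilon\Phi)=\epsilon^{-a}\gamma_a((0,\epsilon])\,m'(\Phi).$$

Letting $\epsilon\to0$ yields $m(L\Phi)=m'(\Phi)$. Such functions determine the measures, so $m'=Lm$. Finally, take $g=1$ and $\Phi=1\{L=0\}$ in (8). The right side vanishes, so the invariance of $L$ gives $m(L=0)=0$. Thus $0<L<\infty$ a.e.

*Step 2: an exchangeable array.* For $r\ge1$ define

$$\Pi_r=L(\xi)^{1-r}\,\mathbf x_1^{\mathbf n}\cdots\mathbf x_r^{\mathbf n}\;C_{rk}m(d\mathbf x_1,\dots,d\mathbf x_r,d\xi).$$

By (8), $\Pi_1$ is a probability measure with $\xi$-marginal $m'$. For $r\ge2$, remove $\mathbf x_r$ first and apply (8) and Step 1. This shows that integrating $g(|\mathbf x_r|)$ out of $\Pi_r$ gives $\gamma_a(g)\Pi_{r-1}$.

The $\Pi_r$ are thus consistent. They define a random configuration $\xi$ with law $m'$ and an infinite array with rows $\mathbf J_1,\mathbf J_2,\dots\in(0,\infty)^k$. The row sums are i.i.d. with law $\gamma_a$.

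By the symmetry of $C_{rk}m$, the joint law is invariant under finite permutations within each column separately. Let $F_j$ be the limiting empirical distribution of column $j$. By de Finetti's theorem, given $(\xi,F_1,\dots,F_k)$, all entries are independent and those in column $j$ have law $F_j$. The law of large numbers for the row sums gives $F_1*\dots*F_k=\gamma_a$ a.s.

After division by $\mathbf J_1^{\mathbf n}$, the joint law is also invariant under permutations within the first row. The $F_j$ do not depend on that row. Hence the locally finite measure $\bigotimes_jx^{-n_j}F_j(dx)$ is a.s. symmetric, and its factors are proportional to one another. So there is a unique measure $\rho$, a function of $(F_1,\dots,F_k)$ and $L(\xi)$, with

$$L(\xi)\bigotimes_jF_j=\mathbf x^{\mathbf n}\bar\rho^{\otimes k}(d\mathbf x). \tag{9}$$

The convolution identity now shows that $\rho\in\mathcal R(\mathbf n,\sigma)$ and $\Lambda(\rho)=L(\xi)$ a.s.

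*Step 3: given $\rho$, the configuration $\xi$ is Poisson.* For $H\ge0$ we have

$$\mathbb E\Big[L(\xi)^{-1}\sum_{\mathbf y\subset\xi}\mathbf y^{\mathbf n}H\big(\mathbf y,(\mathbf J_i)_{i\ge1},\xi\setminus\mathbf y\big)\Big]=\mathbb E\,H\big(\mathbf J_1,(\mathbf J_i)_{i\ge2},\xi\big).$$

If $H$ involves $r$ rows, both sides equal $\Pi_{r+1}(H)$. Both sides define probability measures, so the identity holds for all $H$. Now $\rho$ is unchanged when the rows are shifted or finitely many points are removed from $\xi$. With (9), we obtain

$$\mathbb E\sum_{\mathbf y\subset\xi}H(\mathbf y,\rho,\xi\setminus\mathbf y)=\mathbb E\int H(\mathbf y,\rho,\xi)\,\bar\rho^{\otimes k}(d\mathbf y).$$

Therefore, for almost every $\rho$, the conditional factorial moment measures of $\xi$ satisfy $\beta_{l+k}=\bar\rho^{\otimes k}\otimes\beta_l$, with $\beta_0=1$. In particular $\beta_{lk}=\bar\rho^{\otimes lk}$, so every $\beta_l$ is locally finite. The symmetry of $\beta_{lk+l}=\bar\rho^{\otimes lk}\otimes\beta_l$ gives $\beta_l=c_l\bar\rho^{\otimes l}$, where $c_{l+k}=c_l$ and $c_0=1$.

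Since $\xi$ is infinite, so is $\bar\rho$. Let compact intervals $I$ increase to $(0,\infty)$. The $l$-th conditional moment of $\xi(I)/\bar\rho(I)$ tends to $c_l$. As $c_k=c_{2k}=1$, this ratio tends to one in probability. All its moments are bounded, so $c_l=1$ for every $l$. Thus $\xi$ has conditional law $\mathrm{Poi}(\bar\rho)$.

Finally, $m=L^{-1}m'$ and $L(\xi)=\Lambda(\rho)$. So (5) holds, with $M$ proportional to $\Lambda^{-1}$ times the law of $\rho$.

*The case $\sigma>0$.* Let $\rho\in\mathcal R(\mathbf n,\sigma)$. By Lemma 9, $\psi(z)=\int_0^z\kappa_1$ lies between two positive multiples of $z^\sigma$. Hence $\rho$ is an infinite Lévy measure, and $T^{-\theta}\mathrm{Poi}(\rho)$ is finite exactly when $\theta>-\sigma$. Let $\rho^{(z)}$ be the image of $\rho$ under $x\mapsto zx$. For the prior $\nu_{\rho,\theta}$, the substitution $t=zT$ and (2) give

$$m_\theta\propto\int_0^\infty z^{\theta-1}e^{-\psi(z)}\,\mathrm{Poi}\big(e^{-x}\rho^{(z)}\big)\,dz. \tag{10}$$

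So (5) holds for $\nu_{\rho,\theta}$, and for mixtures of such priors with a common $\theta$.

Conversely, assume (5). By uniqueness, $M$ is the measure constructed above. By (2),

$$e^TT^{-\theta}m_\theta=\int T^{-\theta}\mathrm{Poi}(\rho)\,e^{\psi(1)}M(d\rho). \tag{11}$$

In polar coordinates the left side is $t^{-1}dt\,\nu(d\xi)$, while $m'$ is proportional to $e^{-t}t^{\theta+k\sigma-1}dt\,\nu'(d\xi)$. Since $m'=Lm$, we have $L(t\xi)=t^{k\sigma}L_0(\xi)$ a.e., for some finite positive function $L_0$.

Restrict (11) to $\{1\le L\le2\}$ and take the image under $\xi\mapsto\xi/T$. The left side becomes $(\log2/k\sigma)\,\nu$. On the right side, the restriction amounts to restricting $M$ to $\{1\le\Lambda\le2\}$. So $\nu$ is a mixture of the $\nu_{\rho,\theta}$ over this set, and finiteness forces $\theta>-\sigma$.

*Proof of (iii).* By Example 1 and (10), a two parameter PD process satisfies (5) with $M$ concentrated on the multiples of $\rho_\sigma$. Uniqueness gives one implication. Conversely, suppose that $M$ is so concentrated. If $\sigma>0$, the preceding paragraph and Example 1 identify $P$. If $\sigma=0$, then $\theta>0$ and $m_\theta/\Gamma(\theta)$ is a mixture of the laws $\mathrm{Poi}(c\bar\rho_0)$. The law $\gamma_\theta$ of $T$ is then the corresponding mixture of the laws $\gamma_c$. Laplace transforms give $c=\theta$ a.s., so $P$ is a Dirichlet process. ∎

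### A.3 Proof of Theorem 5

By Theorem 4, it suffices to show that every $\rho\in\mathcal R(\mathbf n,\sigma)$ is a multiple of $\rho_\sigma$.

*Step 1: a family of functions.* Put $\alpha_l=l-\sigma$ and $w_\emptyset(t)=\eta_D(e^{-t})$. For $A\subset\{1,\dots,D-1\}$ and $l\in\{1,\dots,D-1\}\setminus A$, define recursively

$$w_{A\cup\{l\}}(t)=\int_0^\infty e^{-\alpha_ls}w_A(t-s)\,ds,\qquad g_A=w_A'/w_A .$$

Convolutions commute, so $w_A$ is well defined. By Lemma 9, each $w_A$ is bounded above and below by positive constants. By (7), $g_{\{l,\dots,D-1\}}(t)=f_l(e^{-t})-\alpha_l$. Likewise $g_\emptyset(t)=f_D(e^{-t})-\alpha_D$, which is bounded. With $B_j=\{n_j,\dots,D-1\}$, Lemma 9 gives

$$q\,g_\emptyset+\sum_{j:\,d_j\ge1}g_{B_j}=0. \tag{12}$$

For $l\in B$ we have $\alpha_l+g_B=w_{B\setminus l}/w_B$, which is bounded above and below by positive constants. Logarithmic differentiation gives

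$$g_{B\setminus l}-g_B=\frac{g_B'}{\alpha_l+g_B}. \tag{13}$$

If $g_\emptyset\equiv0$, then $\kappa_D$ is a multiple of $z^{\sigma-D}$ and we are done. We assume otherwise and derive a contradiction.

*Step 2: an inner product.* Let $[u,v]_\tau=\int_{-\tau}^\tau uv\,dt$. By (13), $g_B(g_{B\setminus l}-g_B)$ is the derivative of the bounded function $g_B-\alpha_l\log(1+g_B/\alpha_l)$. Hence $[g_B,g_B]_\tau\le[g_{B\setminus l},g_{B\setminus l}]_\tau+C$.

Along some sequence $\tau\to\infty$, the ratios $[u,v]_\tau/[g_\emptyset,g_\emptyset]_\tau$ therefore converge on the span of the $g_A$. The limit is a positive semidefinite form $\langle u,v\rangle$ with $\|g_\emptyset\|=1$. We identify vectors at distance zero. We claim that

$$\langle g_B,\,g_{B\setminus l}-g_B\rangle=0,\qquad l\in B. \tag{14}$$

This is clear if $[g_\emptyset,g_\emptyset]_\tau\to\infty$. Otherwise $g_B$ is square integrable and, by (13), has a bounded derivative. It then tends to zero at $\pm\infty$, and the boundary terms again vanish.

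Applying (13) to two elements $l<l'$ of $B$ also gives

$$\|g_{B\setminus l'}-g_B\|\le\beta\,\|g_{B\setminus l}-g_B\|,\qquad\beta=\sup_t\frac{\alpha_l+g_B(t)}{\alpha_{l'}+g_B(t)}<1. \tag{15}$$

*Step 3: angles.* Order a set $B$ as $l_1,\dots,l_d$, and let $v_i=g_{\{l_1,\dots,l_i\}}$. By (14), $\|v_1\|\ge\dots\ge\|v_d\|$. Suppose that $v_1\ne0$ and

$$c=-\langle v_1,v_d\rangle/\|v_1\|^2>0 .$$

For $i\ge2$, let $\phi_i$ be the angle between $v_{i-1}$ and $v_i$. Let $\phi_1$ be the angle between $v_d$ and $-v_1$. All these angles lie in $[0,\pi/2)$, and (14) gives $\|v_i\|=\|v_{i-1}\|\cos\phi_i$. Thus $c=\prod_i\cos\phi_i$.

The triangle inequality for angles gives $\sum_i\phi_i\ge\pi$, so $d\ge3$. Since $\log\cos$ is decreasing and strictly concave,

$$c\le\cos\phi_d\,\cos^{d-1}\Big(\frac{\pi-\phi_d}{d-1}\Big)\le\cos^d(\pi/d), \tag{16}$$

and the second inequality is strict unless $\phi_d=\pi/d$. Moreover,

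$$\tan\phi_d=\|g_{B\setminus l_d}-g_B\|/\|g_B\|. \tag{17}$$

Exchanging $l_{d-1}$ and $l_d$ changes neither $v_1$ nor $v_d$. By (15) and (17), the last angle cannot equal $\pi/d$ in both orderings. We conclude that $c<\cos^d(\pi/d)$.

*Step 4: condition (6).* If every $d_j$ is zero, (12) is already a contradiction. Otherwise let $v=g_{\{D-1\}}$. Since $\|g_{B_j}\|\le\|v\|$ for $d_j\ge1$, Eq. (12) shows that $v\ne0$. By (14), $\langle g_\emptyset,v\rangle=\|v\|^2$. Taking the inner product of (12) with $v$ gives

$$q=\sum_{j:\,d_j\ge1}c_j,\qquad c_j=-\langle v,g_{B_j}\rangle/\|v\|^2 .$$

Apply Step 3 to $B_j$ with $l_1=D-1$. It gives $c_j\le0$ if $d_j\le2$, and $c_j<\cos^{d_j}(\pi/d_j)$ if $d_j\ge3$. This contradicts (6).

*Step 5: $n\le9$.* The values of $\cos^d(\pi/d)$ for $d=3,4,5,6$ are $1/8$, $1/4$, $0.346\ldots$ and $27/64$. The sum in (6) has at most $9-D$ terms, each with $d_j\le D-1$. It is empty if $D\le3$. It is at most $5/8$ if $D=4$, at most $1$ if $D=5$, and at most $27/32$ if $D=7$. It has at most one term if $D\ge8$. For $D=6$, it can exceed $1$ only if it has three terms. Hence the only sample left is $(6,1,1,1)$.

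For this sample put $B=\{1,\dots,5\}$, so that $g_\emptyset=-3g_B$. In every ordering of $B$ we have $\|v_1\|\ge\|g_B\|=1/3$ and $\langle g_\emptyset,v_1\rangle=\|v_1\|^2$. So $c=1/3$. With $s=\sin(\phi_5/2)$, the first inequality in (16) becomes

$$(1-2s^2)(1+s)^2\ge4/3 .$$

The left side increases up to $s=(\sqrt5-1)/4$ and then decreases. Its values at $s=1/5$ and $s=2/5$ are $828/625$ and $833/625$, both below $4/3$. Thus $17/25<\cos\phi_5<23/25$, and in every ordering

$$0.42<\tan\phi_5<1.08. \tag{18}$$

On the other hand, Lemma 9 gives $4f_1\le3f_1+f_6=9-4\sigma\le9$. For $l=1$ and $l'=5$, the constant in (15) is therefore $\beta=\sup f_1/(f_1+4)\le0.36$. Compare an ordering ending in $5$ with one ending in $1$. By (15), (17) and (18), we get $0.42<0.36\times1.08$, which is false. ∎

### A.4 Proof of Corollary 6

(a) Consider the posterior laws of $(\mathbf W,Q)$ for $\mathbf n$ and for the sample of $k$ singletons. They differ by a positive density depending on $\mathbf W$ alone. So $\mathbf W$ and $Q$ are independent for the second sample too, and that sample satisfies (6).

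(b) By the Mecke formula, the posterior law of the unnormalized observed weights and of the remainder is proportional to

$$h(|\mathbf x|+T)\,(|\mathbf x|+T)^{-n}\prod_jx_j^{n_j-\sigma-1}\,d\mathbf x\;\mathrm{Poi}(\rho_\sigma).$$

Hence $\mathbf W/S$ is independent of $(S,Q)$, as shown by James (2023). Neutrality then implies the hypothesis of (a).

(c) Let $(\sigma,\theta,M)$ and $(\sigma',\theta',M')$ be the two triples given by Theorem 4. Suppose that $\theta'<\theta$. Then $m_{\theta'}$ is proportional to $\int_0^\infty z^{\theta-\theta'-1}e^{-zT}m_\theta\,dz$. By (2), it has a representation (5) in terms of the measures $e^{-zx}\rho$, $z>0$. Their functions $\kappa_l$ are bounded near zero, so none of them solves an equation of the form (4). This contradicts the uniqueness of the mixing measure proved in A.2. The case $\theta<\theta'$ is excluded in the same way.

Thus $\theta=\theta'$ and $M=M'$, and Lemma 9 gives $\sigma=\sigma'$. Divide the two equations (4). Either $\kappa_1(z)$ is a multiple of $z^{\sigma-1}$, or $f_{n_j}$ is constant for some $j$. In the second case $\kappa_{n_j}$ is a power function, whose exponent is $\sigma-n_j$ by Lemma 9. In both cases $\rho$ is a multiple of $\rho_\sigma$, and Theorem 4(iii) applies. ∎

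### A.5 Proof of Theorem 7

Put $\lambda=p/q$ and

$$\chi(\alpha,\omega)=\lambda+\prod_{l=0}^{d-1}\Big(1+\frac{\mathrm i\omega}{\alpha+l}\Big).$$

Part (i) corresponds to $d=5$, $q=1$ and $p=n-6\ge4$.

*Step 1: a zero of $\chi$.* For $\alpha>0$, let $\omega(\alpha)>0$ solve $\sum_l\arctan(\omega/(\alpha+l))=\pi$. At this point the product equals $-\Theta(\alpha)$, where $\Theta$ is positive and continuous.

As $\alpha\to0$, $\omega(\alpha)$ stays away from zero, so $\Theta(\alpha)\to\infty$. As $\alpha\to\infty$, all $d$ angles tend to $\pi/d$, so $\Theta(\alpha)\to\cos^{-d}(\pi/d)$. Under the hypothesis of (ii), there are therefore $\alpha_*,\omega_*>0$ with $\chi(\alpha_*,\omega_*)=0$.

For $d=5$ and $\alpha=1$, expanding the product shows that $\omega^2$ is the smaller root of $X^2-85X+274$. This root exceeds $3.35$. Hence

$$\Theta(1)=\frac{3990-1050\,\omega^2}{120}<4 .$$

In case (i) we can thus take $\alpha_*\in(0,1)$.

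The derivative of $\chi:\mathbb R^2\to\mathbb C$ at $(\alpha_*,\omega_*)$ is invertible. To see this, let $z_l=1/(\alpha+l+\mathrm i\omega)$. The logarithmic derivatives of the product in $\omega$ and $\alpha$ are $\mathrm i\sum_lz_l$ and $-\mathrm i\omega\sum_lz_l/(\alpha+l)$. They are linearly independent over $\mathbb R$, because

$$\operatorname{Im}\Big(\overline{\sum_lz_l}\;\sum_l\frac{z_l}{\alpha+l}\Big)=-\omega\sum_{l<l'}\frac{|z_lz_{l'}|^2(l'-l)^2}{(\alpha+l)(\alpha+l')}\ne0 .$$

*Step 2: a periodic solution.* Let $\mathcal A$ be the Banach algebra of real functions $v(s)=\sum_{j\in\mathbb Z}v_je^{\mathrm ijs}$ with finite norm $\|v\|=\sum_j|v_j|e^{2\omega_*|j|}$. The map $N(v)=(1+v)^{-\lambda}-1+\lambda v$ is analytic near zero in $\mathcal A$, and $N(v)=O(\|v\|^2)$. We solve

$$\chi(\alpha,j\omega)\,v_j=N(v)_j,\qquad j\in\mathbb Z. \tag{19}$$

Write $v=\epsilon(2\cos s+\zeta)$ with $\zeta_{\pm1}=0$. Then (19) becomes

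$$\chi(\alpha,\omega)=\epsilon^{-1}N(v)_1,\qquad\zeta_j=\frac{\epsilon^{-1}N(v)_j}{\chi(\alpha,j\omega)}\quad(j\ne\pm1).$$

We have $\chi(\alpha,0)=1+\lambda$. The modulus of the product in $\chi(\alpha,j\omega)$ is strictly increasing in $|j|$ and of order $|j|^d$. So, near $(\alpha_*,\omega_*)$, the multipliers $1/\chi(\alpha,j\omega)$, $j\ne\pm1$, and their first two derivatives are bounded uniformly in $j$. Also, $\epsilon^{-1}N(v)$ extends analytically to $\epsilon=0$, where it vanishes.

By Step 1, the implicit function theorem applies to the unknowns $(\alpha,\omega,\zeta)$. It gives solutions for all small $\epsilon>0$, with $(\alpha,\omega,\zeta)\to(\alpha_*,\omega_*,0)$ as $\epsilon\to0$.

*Step 3: the Lévy measure.* Define

$$u(s)=1+\sum_jv_j\,\frac{\Gamma(\alpha)}{\Gamma(\alpha+\mathrm ij\omega)}\,e^{\mathrm ij\omega s}.$$

By Stirling's formula, the ratios of Gamma functions are at most $Ce^{2\omega_*|j|}$, uniformly near $(\alpha_*,\omega_*)$. Fix $\epsilon>0$ so small that $|u-1|\le C\|v\|<1/2$. The function $u$ is real, periodic and nonconstant.

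Put $r=\lceil\alpha\rceil$, $\sigma=r-\alpha\in[0,1)$ and $\rho(dx)=x^{-1-\sigma}u(\log x)dx$. In case (i) we have $r=1$ and $\sigma\in(0,1)$, for $\epsilon$ small. Let $y(z)=1+v(-\omega\log z)$. Termwise integration and (19) give

$$\kappa_r(z)=\Gamma(\alpha)z^{-\alpha}y(z),\qquad\kappa_{r+d}(z)=\Gamma(\alpha+d)z^{-\alpha-d}y(z)^{-\lambda}.$$

Hence $\kappa_r^p\kappa_{r+d}^q$ is a multiple of $z^{-(n-k\sigma)}$. So $\rho\in\mathcal R(\mathbf n,\sigma)$, and no dilation of $\rho$ is a multiple of $\rho_\sigma$.

*Step 4: the prior.* If $\sigma>0$, then $\nu_{\rho,0}$ is $\mathbf n$-neutral by Theorem 4. By (10) and Theorem 4(iii), it is not a two parameter PD process. This proves (i), and it proves (ii) unless $\sigma=0$.

Suppose that $\sigma=0$. Let $\ell=2\pi/\omega$, let $\theta>0$ be the mean of $u$, and let $\psi(z)=\int_1^z\kappa_1$. As a function of $\log z$, $z\kappa_1(z)$ is $\ell$-periodic with mean $\theta$. Hence $z^\theta e^{-\psi(z)}$ is $\ell$-periodic in $\log z$, and so is $\rho^{(z)}$.

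Let $\mathcal L_z$ be the image of $e^T\mathrm{Poi}(\bar\rho)$ under $\xi\mapsto z\xi$. By (2),

$$\mathcal L_z=e^{T-\psi(z)}\,\mathrm{Poi}\big(e^{-x}\rho^{(z)}\big),$$

so $z^\theta\mathcal L_z$ is $\ell$-periodic in $\log z$. It follows that dilation by any $c>0$ multiplies the measure $\tilde m=\int_1^{e^\ell}z^{\theta-1}\mathcal L_z\,dz$ by $c^{-\theta}$. Since $e^{-T}\tilde m$ is finite, $\tilde m$ is proportional in polar coordinates to $t^{\theta-1}dt\,\nu(d\xi)$, for some probability measure $\nu$.

For this prior, $m_\theta$ is proportional to $e^{-T}\tilde m$. So (5) holds with $M$ concentrated on dilations of $\rho$. By Theorem 4, the prior is $\mathbf n$-neutral and is not a two parameter PD process. ∎

## References

Arcak, M., Sontag, E.D.: Diagonal stability of a class of cyclic systems and its connection with the secant criterion. Automatica **42**, 1531–1537 (2006)

Connor, R.J., Mosimann, J.E.: Concepts of independence for proportions with a generalization of the Dirichlet distribution. J. Am. Stat. Assoc. **64**, 194–206 (1969)

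Crandall, M.G., Rabinowitz, P.H.: The Hopf bifurcation theorem in infinite dimensions. Arch. Ration. Mech. Anal. **67**, 53–72 (1977)

Fabius, J.: Two characterizations of the Dirichlet distribution. Ann. Stat. **1**, 583–587 (1973)

Favaro, S., Lomeli, M., Teh, Y.W.: On a class of σ-stable Poisson–Kingman models and an effective marginalized sampler. Stat. Comput. **25**, 67–78 (2015)

Gil-Leyva, M.F., Lijoi, A., Mena, R.H., Prünster, I.: Markov stick-breaking processes (preprint) (2026). arXiv:2601.16561

Gnedin, A., Haulk, C., Pitman, J.: Characterizations of exchangeable partitions and random discrete distributions by deletion properties. In: Probability and Mathematical Genetics. Cambridge University Press, Cambridge (2010). arXiv:0909.3642

James, L.F.: Posterior distributions of Gibbs-type priors (preprint) (2023). arXiv:2308.14254

James, L.F., Lijoi, A., Prünster, I.: Posterior analysis for normalized random measures with independent increments. Scand. J. Stat. **36**, 76–97 (2009)

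James, L.F., Orbanz, P.: Independence by random scaling (preprint) (2017). arXiv:1703.02054

Kallenberg, O.: On conditional intensities of point processes. Z. Wahrsch. Verw. Geb. **41**, 205–220 (1978)

Last, G.: An integral characterization of the Dirichlet process. J. Theor. Probab. **33**, 918–930 (2020)

Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press, Cambridge (2017)

Lo, A.Y.: On a class of Bayesian nonparametric estimates: I. Density estimates. Ann. Stat. **12**, 351–357 (1984)

Lomeli, M., Favaro, S., Teh, Y.W.: A marginal sampler for σ-stable Poisson–Kingman mixture models. J. Comput. Gr. Stat. **26**, 44–53 (2017)

Mecke, J.: Stationäre zufällige Maße auf lokalkompakten Abelschen Gruppen. Z. Wahrsch. Verw. Geb. **9**, 36–58 (1967)

Pitman, J.: Some developments of the Blackwell–MacQueen urn scheme. In: Statistics, Probability and Game Theory, pp. 245–267. IMS (1996a)

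Pitman, J.: Random discrete distributions invariant under size-biased permutation. Adv. Appl. Probab. **28**, 525–539 (1996b)

Pitman, J.: Poisson–Kingman partitions. In: Science and Statistics: A Festschrift for Terry Speed, pp. 1–34. IMS (2003)

Pitman, J., Yor, M.: The two parameter Poisson–Dirichlet distribution derived from a stable subordinator. Ann. Probab. **25**, 855–900 (1997)

Sontag, E.D.: Passivity gains and the "secant condition" for stability. Syst. Control Lett. **55**, 177–183 (2006)

Tyson, J.J., Othmer, H.G.: The dynamics of feedback control circuits in biochemical pathways. Prog. Theor. Biol. **5**, 1–62 (1978)
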